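# Classification of Gaussian Data without Smoothness: The Cost of Dynamic Range

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector of $n$ samples from one of two zero-mean stationary complex Gaussian processes is to be classified, using one training vector of length $n$ from each process. No smoothness is assumed. The two Toeplitz covariance matrices are only required to have their eigenvalues in $[1,\kappa]$, where $\kappa\ge2$. For large $n$, the Chernoff information needed to guarantee any fixed error probability below $1/2$ is shown to be $n\log(1+\kappa^2/\sqrt n)$, up to constant factors. In the circulant (Whittle) model, order $\sqrt n$ suffices for every $\kappa$. In the worst case, spectral leakage therefore limits every classifier. For pairs with Chernoff information at least a fixed multiple of $n$, one training vector per class suffices if $\kappa=o(n^{1/4})$. If $\kappa=n^a$ with $a>1/4$, order $\log n$ training vectors are necessary and sufficient.

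Keywords: Recognition, training data, Toeplitz covariance, Chernoff information, spectral leakage, minimax testing.

## 1. INTRODUCTION

When the statistics of two classes are known, a large Chernoff information guarantees reliable classification. When the statistics must be learned, the classes may have to be much farther apart. This paper determines how much farther for stationary Gaussian data.

Schmid and O'Sullivan [14] ask how a training vector from each of two Gaussian processes should be used to classify a third vector of the same length. They regularize the spectrum estimates with a spline sieve, and they analyze the resulting test for smooth spectra by asymptotic Toeplitz theory. They also point out that estimation and classification make different demands on the data. This suggests two prior questions. Does classification need any regularity of the spectra? If regularity is dropped, does the frequency-domain approximation still describe what can be learned?

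Both answers depend on the dynamic range $\kappa$ of the covariance matrices. With one training vector per class, the Chernoff information required in the worst case has the exact order

$$n\log\left(1+\kappa^2/\sqrt n\right).$$

This is of order $\kappa^2\sqrt n$ for $\kappa\le n^{1/4}$. For $\kappa=n^a$ with $a>1/4$, it is a fixed fraction of the largest separation in the class. A test based on unsmoothed sample covariances attains this order, so no sieve, taper, or likelihood method improves on it uniformly. If the Toeplitz matrices are replaced by circulant ones, order $\sqrt n$ suffices for all $\kappa$.

The cause is leakage. A Toeplitz covariance can have order $n$ weak directions whose orientation is not determined by a few vectors. Power from the strong directions then hides the differences in the weak ones. Related parameter counts appear in the identifiability theory of sensor arrays [17]. To obtain the exact dependence on $\kappa$, we construct a Toeplitz family in which the leakage is linear in the hidden parameters. We then prove a fourth order smoothing inequality whose constant does not depend on $n$.

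Classification from training sequences was studied for fixed alphabets in [6], and for large alphabets and nonparametric classes of independent samples in [8,4]. The closest results for stationary data assume smoothness. They include sharp tests of whiteness [1] and two-sample tests for Hölder spectra [11]. Asymptotic equivalence with independent frequency samples is proved in [5] for spectra that are bounded away from zero and have Sobolev smoothness above $1/2$. Arbitrary Toeplitz matrices are estimated in [3], but in the spectral norm, which is insensitive to weak directions. The leakage of particular spectrum estimates is analyzed in [2]. To our knowledge, the minimax dependence on dynamic range has not been determined before.

Section 2 states the problem and the results. Section 3 analyzes the test statistic. The least favorable covariances are constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 gives the upper bound for several training vectors, and Section 7 is a summary.

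## 2. PROBLEM STATEMENT

All data vectors have length $n$ and are independent, zero-mean, circular complex Gaussian. The training vectors $\mathbf S_1,\dots,\mathbf S_k$ have covariance $A$, and $\mathbf T_1,\dots,\mathbf T_k$ have covariance $B$. The vector $\mathbf R$ has covariance $A$ under $H_1$ and $B$ under $H_2$. The setting of [14] is $k=1$.

An error level $\delta\in(0,1/2)$ is fixed throughout, and $n$ exceeds a number that depends only on $\delta$. The letters $C,c$ denote positive absolute constants that may change from line to line. The constants $C_\delta,c_\delta$ depend only on $\delta$.

### 2.1. Parameter set

Let $\mathcal T_n(\kappa)$ be the set of $n\times n$ Hermitian Toeplitz matrices with $I\le K\le\kappa I$. Let $K(f)$ be the covariance matrix generated by a power spectral density $f$. If $1\le f\le\kappa$, then $K(f)\in\mathcal T_n(\kappa)$. The following partial converse shows that all our matrices belong to the model of [14].

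**Proposition 1:** Every $K\in\mathcal T_n(\kappa)$ equals $K(f)$ for a continuous $f$ with $1/2\le f\le C\kappa^{3/2}$.

*Proof.* Put $M=2n\sqrt\kappa$ and $K'_{tu}=K_{tu}e^{(t-u)^2/M^2}$. Multiplication of the entries by $t-u$ is the commutator with $\operatorname{diag}(t-n/2)$, so it has norm at most $n$. Hence $\|K'-K\|\le\kappa(e^{1/(4\kappa)}-1)\le1/2$.

The Toeplitz matrix $K'-I/2$ thus lies between $0$ and $\kappa I$, and so it is the moment matrix of a positive measure on the circle. Evaluating its quadratic form on sinusoids shows that each arc of length $1/n$ has mass at most $C\kappa/n$. Convolve this measure with the periodized Gaussian density whose Fourier coefficients are $e^{-j^2/M^2}$, and add $1/2$. The result generates $K$ and is at most $C\kappa M/n$. ∎

### 2.2. Measure of the classification performance

The Chernoff information is $\mathrm{Ch}(A,B)=\max_{0\le t\le1}\{-\log\int p_A^tp_B^{1-t}\}$. The ideal test has error probability at most $e^{-\mathrm{Ch}(A,B)}$. The value at $t=1/2$ is the Bhattacharyya distance

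$$D(A,B)=\log\frac{\det\frac12(A+B)}{\sqrt{\det A\det B}}=\frac12\sum_{i=1}^n\log\left(1+\frac{(\nu_i-1)^2}{4\nu_i}\right),\tag{1}$$

where the $\nu_i$ are the eigenvalues of $B^{-1}A$. Concavity in $t$ gives $D\le\mathrm{Ch}\le2D$. In particular, $\mathrm{Ch}\le n\log\kappa$ on $\mathcal T_n(\kappa)$.

Define the minimax average error

$$P^*(n,k,\kappa,\Delta)=\inf\ \sup\ \tfrac12\left[\Pr(\text{error}\mid H_1)+\Pr(\text{error}\mid H_2)\right].$$

The infimum is over all randomized classifiers. The supremum is over $A,B\in\mathcal T_n(\kappa)$ with $\mathrm{Ch}(A,B)\ge\Delta$, and it is zero if there is no such pair. The critical separation $\Delta^*(n,k,\kappa)$ is the infimum of those $\Delta$ for which $P^*\le\delta$.

**Theorem 1:** For every $\kappa\ge2$,

$$c_\delta\, n\log\left(1+\frac{\kappa^2}{\sqrt n}\right)\le\Delta^*(n,1,\kappa)\le C_\delta\, n\log\left(1+\frac{\kappa^2}{\sqrt n}\right).$$

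The upper bound is attained by the test (2) below, which depends on neither $\kappa$ nor $\delta$.

**Theorem 2:** There is an absolute constant $b$ such that, for $\kappa\ge2$ and $1\le k\le\sqrt n$,

$$c_\delta\,\frac nk\log\left(1+\frac{\kappa^2}{k^b\sqrt n}\right)\le\Delta^*(n,k,\kappa)\le C_\delta\,\frac nk\log(n\kappa).$$

**Corollary 1:** Fix $\epsilon>0$, and let $k^*$ be the least $k\ge1$ with $P^*(n,k,\kappa,\epsilon n)\le\delta$. As $n\to\infty$:

(i) if $2\le\kappa=o(n^{1/4})$, then eventually $k^*=1$;

(ii) if $\kappa=n^a$ with $a>1/4$ fixed, then $k^*$ has the exact order $\log n$.

*Proof.* Part (i) follows from Theorem 1. In case (ii), both bounds in Theorem 2 have order $(n/k)\log n$, uniformly for $k\le\log^2n$. The claim follows because $P^*$ is nonincreasing in $k$. ∎

### 2.3. Test statistic

Let $k=1$. For $|j|<n$, put $n_j=n-|j|$ and

$$\hat c_j(X)=\frac1{n_j}\sum_tX_{t+j}\bar X_t,\qquad V(X)=\sum_jn_j|\hat c_j(X)|^2,\qquad \beta_j=n_j+\sum_{|i|<n}\frac{(n_i-|j|)_+}{n_i}.$$

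The last sum has $2n_j-1$ nonzero terms, so $n_j\le\beta_j\le3n_j$. The test decides $H_1$ when the real number

$$L=2\sum_j\beta_j\,\hat c_j(\mathbf R)\,\overline{\big(\hat c_j(\mathbf S)-\hat c_j(\mathbf T)\big)}-V(\mathbf S)+V(\mathbf T)\tag{2}$$

is positive. It requires $O(n\log n)$ operations. It is a version of the difference of squared distances used in [8,4], with weights chosen to cancel the bias of a single vector.

## 3. PERFORMANCE OF THE TEST STATISTIC

### 3.1. Toeplitz covariances

The upper bound in Theorem 1 follows from the next proposition and the inequality $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$.

**Proposition 2:** For distinct $A,B\in\mathcal T_n(\kappa)$, each error probability of (2) is at most

$$\frac{C\kappa^4}{n\,(e^{\mathrm{Ch}(A,B)/n}-1)^2}.$$

*Proof.* Let $X$ have covariance $K=(c_{t-u})\in\mathcal T_n(\kappa)$. Wick's formula gives

$$E|\hat c_j|^2=|c_j|^2+n_j^{-2}\sum_i(n_j-|i|)_+|c_i|^2,$$

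so $EV(X)=\sum_j\beta_j|c_j|^2$. Therefore $EL=\pm\sum_j\beta_j|c_j(A)-c_j(B)|^2$, with the positive sign under $H_1$. In particular, $|EL|\ge\|A-B\|_F^2$.

We next show that $\operatorname{Var}L\le Cn\kappa^4$. The matrix $\hat K=(\hat c_{t-u})$ is the orthogonal projection of $XX^\dagger$ onto the Hermitian Toeplitz matrices, a real space of dimension $2n-1$. For $G$ in this space,

$$\operatorname{Var}\langle\hat K,G\rangle=\operatorname{tr}(GK)^2\le\kappa^2\|G\|_F^2.$$

It follows that $E\|\hat K\|_F^2\le3n\kappa^2$. Each cross term in (2) is a bilinear form of bounded norm in two independent such matrices. Conditioning on one of them bounds its variance by $Cn\kappa^4$.

The gradient of $V(X)=\|\hat K\|_F^2$ is $4\hat KX$. The Gaussian Poincaré inequality gives $\operatorname{Var}V\le8\kappa E\|\hat KX\|^2$, where

$$(\hat KX)_t=\sum_jn_j^{-1}\sum_uX_{u+j}X_{t-j}\bar X_u.$$

The squares of the coefficients, summed over $t,j,u$, add up to $2n-1$. The Wick-ordered cubic part of $\hat KX$ thus has mean square at most $4n\kappa^3$.

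The remaining part is $(K+K')X$. Here $K'=\sum_jn_j^{-1}E_jKE_j^\dagger$, and $E_j$ is the truncated shift by $j$. We have $0\le K'\le\kappa\operatorname{diag}(l_t)$, where for $0\le t<n$

$$l_t=\sum_{u=0}^{n-1}\frac1{n-|t-u|}\le2+\log\frac n{n-t}+\log\frac n{t+1}.$$

Since $\sum l_t^2\le Cn$, this part has mean square at most $\kappa\|K+K'\|_F^2\le Cn\kappa^3$. This proves the variance bound. By Chebyshev's inequality, each error probability is at most $Cn\kappa^4/\|A-B\|_F^4$.

Finally, $\sum(\nu_i-1)^2/\nu_i=\|A^{-1/2}(A-B)B^{-1/2}\|_F^2\le\|A-B\|_F^2$. Jensen's inequality in (1) yields

$$\mathrm{Ch}(A,B)\le2D(A,B)\le n\log\left(1+\frac{\|A-B\|_F^2}{4n}\right),\tag{3}$$

which completes the proof. ∎

### 3.2. Circulant covariances

For comparison, suppose that $A$ and $B$ are circulant. Let $I_j(X)$ denote the periodogram ordinates. Decide $H_1$ when the energy-distance statistic (compare [16])

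$$\sum_{j=0}^{n-1}\left(\left|\log\frac{I_j(\mathbf R)}{I_j(\mathbf T)}\right|-\left|\log\frac{I_j(\mathbf R)}{I_j(\mathbf S)}\right|\right)$$

is positive.

**Proposition 3:** For all distinct positive definite circulant $A,B$, each error probability of this test is at most $14n/\mathrm{Ch}(A,B)^2$.

*Proof.* The logarithm $Z$ of a ratio of independent unit exponentials is logistic, with variance $\pi^2/3$. Since $\frac d{du}E|u+Z|=\tanh(u/2)$, we have $E|u+Z|-E|Z|=2\log\cosh(u/2)$. By (1), the statistic has mean $\pm2D(A,B)$. Its summands are independent, and each has variance at most $4\pi^2/3$. Apply Chebyshev's inequality. ∎

## 4. COVARIANCE DECOMPOSITION

Sections 4 and 5 prove the lower bound in Theorem 2. Its case $k=1$ is the lower bound in Theorem 1.

Let $C_0$ be a large absolute constant, chosen in Subsection 5.1, and put

$$m=\lfloor n/(C_0k)\rfloor,\qquad N=m(\lfloor n/m\rfloor-1),\qquad d=n-N.$$

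Then $m$ divides $N$, $m\le d<2m$, $N\ge n/2$, and $m\ge n/(2C_0k)$.

### 4.1. A family of Toeplitz matrices

Let $U=(N^{-1/2}e^{2\pi\mathrm i tj/N})_{0\le t,j<N}$, and let $F$ consist of its first $d$ rows. For $y\in\mathbb R^N$, the matrix $\Theta(y)=F\operatorname{diag}(y)F^\dagger$ is Hermitian Toeplitz and is determined by $Fy$.

For $v\in[1,2]^N$, let $\Gamma$ be the lower triangular Toeplitz matrix with real diagonal such that

$$\Gamma+\Gamma^\dagger=\Theta(v).\tag{4}$$

Since $I\le\Theta(v)\le2I$, we have $\|\Gamma^{-1}\|\le2$ and $\|\Gamma\|_F^2\le4d$.

For $\sigma\in[0,1]^N$, take independent vectors $\eta\sim\mathcal{CN}(0,\operatorname{diag}v)$ and $\zeta\sim\mathcal{CN}(0,\operatorname{diag}\sigma)$. Products and quotients of vectors are taken entrywise. Define

$$a=\frac{\eta+\zeta}{v},\qquad X=\begin{pmatrix}X'\\X''\end{pmatrix}=\begin{pmatrix}Ua\\Fa-\Gamma^{-1}F\eta\end{pmatrix}\in\mathbb C^n.\tag{5}$$

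The parameter $v$ sets the orientation of the weak directions, and $\sigma$ sets the power in them.

**Lemma 1:** The covariance $K(v,\sigma)$ of $X$ is Toeplitz and satisfies $0\le K(v,\sigma)\le24I$. Moreover, $F\zeta=Z_0X$ for a matrix $Z_0$ that depends only on $v$, with $\|Z_0\|_F^2\le Cd$.

*Proof.* We have $E\eta a^\dagger=I$ and $Eaa^\dagger=\operatorname{diag}w$, where $w=(v+\sigma)/v^2\in[1/2,2]^N$. The covariance of $X'$ is circulant. Write its entries as $\rho_{t-u}$, where $\rho$ has period $N$. By (4),

$$EX''X''^\dagger=\Theta(w)-\Gamma^{-1}-\Gamma^{-\dagger}+\Gamma^{-1}\Theta(v)\Gamma^{-\dagger}=\Theta(w),$$

$$EX''X'^\dagger=F\operatorname{diag}(w)U^\dagger-[\,\Gamma^{-1}\ \ 0\,].$$

Let $g_0,\dots,g_{d-1}$ be the first column of the lower triangular Toeplitz matrix $\Gamma^{-1}$. The covariance of $X$ at lag $l$ is then $\rho_l$ for $0\le l<N$, and $\rho_l-g_{l-N}$ for $l\ge N$. Hence it is Toeplitz. By (5), its norm is at most $(2+2\sqrt2)^2<24$.

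The last assertion follows from

$$F\zeta=F\operatorname{diag}(v)U^\dagger X'+\Gamma(X''-FU^\dagger X').\qquad∎$$

### 4.2. Prior distribution and separation

Let the $v_j$ be independent, with density proportional to $\chi(v)^{10}$ on $[1,2]$, where $\chi(v)=(v-1)(2-v)$. Let $J$ be the set of the $m$ multiples of $N/m$ in $\mathbb Z_N$, and fix $0<\tau\le1$.

For $j\in J$, draw $\sigma_j$ and $\sigma_j'$ independently. Each is zero with probability $1/2$ and is otherwise uniform on $[0,\tau]$. Both vanish outside $J$. Put

$$A=I+\gamma K(v,\sigma),\qquad B=I+\gamma K(v,\sigma'),\qquad\gamma=(\kappa-1)/24.\tag{6}$$

Both matrices belong to $\mathcal T_n(\kappa)$, and they share the same $v$.

**Lemma 2:** With probability at least $1-C/m$, we have $\mathrm{Ch}(A,B)\ge c\,m\log(1+\kappa^2\tau^2/k^2)$.

*Proof.* Let $J_1=\{j\in J:\sigma_j\ge\tau/2,\ \sigma'_j=0\}$. Its size is binomial with mean $m/8$, so $|J_1|\ge m/16$ with the stated probability.

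The submatrix of $F$ formed by the first $m$ rows and the columns in $J$ is $\sqrt{m/N}$ times a unitary matrix. By Lemma 1, one matrix $Z$, with $\|Z\|_F^2\le CN$, recovers $(\zeta_j)_{j\in J_1}$ from $X$ in both classes. Thus

$$ZK(v,\sigma)Z^\dagger\ge(\tau/2)I,\qquad ZK(v,\sigma')Z^\dagger=0.$$

The first relation shows that $Z^\dagger$ is injective. At least half of the eigenvalues of $ZZ^\dagger$ are at most $2\|Z\|_F^2/|J_1|\le Ck$. For $y$ in the span of their eigenvectors, $x=Z^\dagger y$ satisfies

$$x^\dagger Bx=\|x\|^2,\qquad x^\dagger Ax\ge(1+c\kappa\tau/k)\|x\|^2.$$

By the Courant–Fischer theorem, at least $m/32$ of the $\nu_i$ are at least $1+c\kappa\tau/k$. Now use (1) and the inequality $\log(1+t^2/(4+4t))\ge c\log(1+t^2)$, valid for $t\ge0$. ∎

## 5. CLASSIFICATION PERFORMANCE

We show that the two hypotheses are nearly indistinguishable under the prior (6).

There are $p=2k+1$ data vectors. Each is $\sqrt\gamma$ times a vector of the form (5), plus independent white noise. Label them by a superscript $1,\dots,p$, and collect their variables at frequency $j$ into $a_j,\zeta_j\in\mathbb C^p$. Define the real-linear maps

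$$M_ay=\big(Fy,F(ya^1),\dots,F(ya^p)\big),\qquad\tilde F\xi=\big(0,F\xi^1,\dots,F\xi^p\big).$$

The matrix $\Gamma$ is a function of $Fv$, and $F\eta=F(va)-F\zeta$. After averaging over the white noise, the probability that a given classifier decides $H_1$ therefore has the form

$$E\,\Phi(a,\,M_av-\tilde F\zeta),\qquad0\le\Phi\le1.\tag{7}$$

The function $\Phi$ is the same under both hypotheses. The plan is to compensate a change of $\zeta$ by a change of $v$.

In Subsections 5.1 and 5.2, the variances of all entries of $\zeta$ are arbitrary fixed numbers in $[0,1]$. The triples $(v_j,a_j,\zeta_j)$ are then independent over $j$. Put

$$\Lambda_j=(1+|a_j|^2+|\zeta_j|^2)^8.$$

Each fixed moment of $\Lambda_j$ is bounded by a polynomial in $k$.

### 5.1. Compensation of a perturbation

Compensation is expensive near frequencies where the data happen to be weak. The next lemma assigns a local cost to each frequency, which avoids the loss of a factor growing with $n$. Its proof uses local polynomial estimates in the spirit of [9], together with Peetre's maximal function [13].

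**Lemma 3:** There are a bounded set $\mathcal A$ and functions $W_j(a,\zeta)\ge1$, not depending on the variances, with the following properties.

(i) $\Pr(a\notin\mathcal A)\le2Ne^{-N/2}$ and $E[W_j^8\,1_{\mathcal A}]\le Ck^C$. The functions $W_j(\cdot,0)$ are bounded on $\mathcal A$.

(ii) For each $a\in\mathcal A$ and each $\zeta$, there is a real-linear map $\Xi:(\mathbb C^p)^N\to\mathbb R^N$ such that, for all $\xi$,

$$M_a\Xi\xi=\tilde F\xi,\qquad\sum_j\Lambda_j(\Xi\xi)_j^2\le\sum_jW_j|\xi_j|^2.\tag{8}$$

*Proof.* Put $s=2p+1$ and $\alpha_j=(1,a_j)\in\mathbb R^s$. Extend all sequences periodically to $\mathbb Z$.

*Step 1: polynomials on a window.* Let $q_0=\lceil\log_2s\rceil$ and $q_*=\lfloor N/(16s)\rfloor$. Since $k\le\sqrt n$, we have $q_0\le q_*$. For $q_0\le q\le q_*$, put $\ell=16sq$. Call $j$ *$q$-good* if $|\alpha_i|\le\ell$ for $j\le i<j+\ell$, and

$$|Q(j)|\le C_1^q\max_{j\le i<j+\ell}|\langle\alpha_i,Q(i)\rangle|\tag{9}$$

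for every $\mathbb R^s$-valued polynomial $Q$ of degree less than $q$. We claim that, for a large absolute constant $C_1$,

$$\Pr(j\text{ is not }q\text{-good})\le2e^{-q\ell}.\tag{10}$$

Normalize $Q$ so that $\max_{[j,j+\ell]}|Q|=1$. Then $|Q(i)|\ge11^{-q}$ for at least $\ell/2$ integers in the window. Otherwise there would be $q$ nodes, spaced at least $8s$ apart, at which $|Q|<11^{-q}$. Lagrange interpolation would then give

$$1\le11^{-q}\sum_{r=0}^{q-1}\frac{(2q)^{q-1}}{r!\,(q-1-r)!}\le(4e/11)^q<1.$$

For a unit vector $u=(u_0,u')$, the variable $\langle\alpha_i,u\rangle$ is Gaussian given $v$. Its mean is $u_0$, and its variance lies in $[|u'|^2/4,|u'|^2]$. Treating $|u'|\ge1/2$ and $|u'|<1/2$ separately gives $\Pr(|\langle\alpha_i,u\rangle|\le t)\le Ct$.

Put $\varepsilon=C_1^{-q}$. For a fixed normalized $Q$ and large $C_1$, independence gives

$$\Pr\Big(\max_i|\langle\alpha_i,Q(i)\rangle|\le2\varepsilon\Big)\le(C\,11^q\varepsilon)^{\ell/2}\le\varepsilon^{\ell/4}.$$

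Since $s\le2^q$, we have $\ell\le64^q$. The normalized polynomials therefore have an $(\varepsilon/\ell)$-net of size at most $(3\ell/\varepsilon)^{sq}\le\varepsilon^{-\ell/8}$. Outside an event of probability $\varepsilon^{\ell/8}\le e^{-q\ell}$, the maximum exceeds $2\varepsilon$ at every point of the net. This implies (9) when all $|\alpha_i|\le\ell$.

Since $Ee^{|a_i|^2/4}\le2^p$, that last condition fails with probability at most $\ell\,2^pe^{-(\ell^2-1)/4}\le e^{-q\ell}$. This proves (10).

Let $\mathcal A$ be the set of $a$ for which every $j$ is $q$-good for some $q\in[q_0,q_*]$. It is bounded, and (10) with $q=q_*$ gives the probability bound in (i). On $\mathcal A$, let $q(j)$ be the least such $q$, and let $\mathcal I_j$ be the corresponding window.

*Step 2: a sampling inequality.* Put $\omega=2\pi d/N$. Then $c/k\le\omega$ and $s\omega\le56\pi/C_0$. We take $C_0$ large enough that $16s\omega\le1$.

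Let $P:\mathbb R\to\mathbb R^s$ be an $N$-periodic trigonometric polynomial with angular frequencies in $[-\omega,\omega]$. Define

$$\mu(x)=(1+\omega|x|)^{-2},\qquad P^\star(j)=\sup_{i\in\mathbb Z}\mu(i-j)|P(i)|.$$

Fix a Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Poisson summation gives $P(x)=\sum_iP(i)\,\omega\,\psi(\omega(x-i))$. Four integrations by parts in the Fourier integral give $|\psi^{(q)}(t)|\le C4^q(1+|t|)^{-4}$. Consequently,

$$|P^{(q)}(x)|\le C(4\omega)^q(1+\omega|x-j|)^2P^\star(j).$$

Take $q=q(j)$. On $\mathcal I_j$, the Taylor polynomial of $P$ at $j$ of degree $q-1$ has error at most $(C_2s\omega)^qP^\star(j)$, with $C_2$ absolute. Applying (9) to this polynomial yields

$$|P(j)|\le G_j+(64C_1C_2s\omega)^{q(j)}P^\star(j),\qquad G_j=C_1^{q(j)}\max_{i\in\mathcal I_j}|\langle\alpha_i,P(i)\rangle|.$$

Neither $C_1$ nor $C_2$ depends on $C_0$. We now fix $C_0$ so that $64C_1C_2s\omega\le1/2$. Since $\mu(x)\mu(y)\le\mu(x+y)$, taking weighted suprema and absorbing the last term gives

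$$|P(j)|\le P^\star(j)\le2\sup_l\mu(l-j)G_l.$$

Define

$$Y_l=(1+q(l))^2C_1^{2q(l)}\max_{i\in\mathcal I_l}\Lambda_i,\qquad\bar\mu=\sum_{i\in\mathbb Z}\mu(i)\le Ck,\qquad W_j=4\bar\mu\sup_l\mu(l-j)Y_l.$$

For $i\in\mathcal I_l$ we have $\mu(l-j)\le(1+q(l))^2\mu(i-j)$. Hence

$$\frac{|P(j)|^2}{W_j}\le\frac1{\bar\mu}\sum_{i\in\mathbb Z}\mu(i-j)\frac{\langle\alpha_i,P(i)\rangle^2}{\Lambda_i}.$$

Summation over one period gives

$$\sum_{j\in\mathbb Z_N}\frac{|P(j)|^2}{W_j}\le\sum_{j\in\mathbb Z_N}\frac{\langle\alpha_j,P(j)\rangle^2}{\Lambda_j}.\tag{11}$$

By (10), $\Pr(q(l)=q)\le2e^{-(q-1)^2}$ for $q>q_0$. Also $2^{q_0}\le2s$. The Cauchy–Schwarz inequality therefore gives

$$E[Y_l^81_{\mathcal A}]\le\sum_{q\ge q_0}(1+q)^{16}C_1^{16q}\Pr(q(l)=q)^{1/2}\Big(16sq\max_iE\Lambda_i^{16}\Big)^{1/2}\le Ck^C.$$

Bounding the supremum in $W_j^8$ by a sum proves the moment bound in (i). The boundedness of $W_j(\cdot,0)$ follows from $q(l)\le q_*$.

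*Step 3: duality.* For $z=(z^0,\dots,z^p)\in(\mathbb C^d)^{p+1}$, the sequence

$$P(j)=\big(\operatorname{Re}(F^\dagger z^0)_j,(F^\dagger z^1)_j,\dots,(F^\dagger z^p)_j\big)$$

is of the type considered in Step 2. With real inner products,

$$\langle z,M_ay\rangle=\sum_jy_j\langle\alpha_j,P(j)\rangle,\qquad\langle z,\tilde F\xi\rangle=\sum_j\langle(0,\xi_j),P(j)\rangle.$$

By (11), the second expression is a well-defined linear functional of the sequence $\langle\alpha_j,P(j)\rangle$. Its norm, with respect to the weights $1/\Lambda_j$, is at most $(\sum W_j|\xi_j|^2)^{1/2}$. The Riesz representation theorem gives a solution of $M_ay=\tilde F\xi$ obeying the bound in (8). The solution of least weighted norm is linear in $\xi$ and defines $\Xi$. ∎

### 5.2. A fourth order smoothing inequality

Given $\zeta_j$, the pair $(v_j,a_j)$ has density

$$h_j=\text{const}\cdot\chi(v_j)^{10}\,v_j^{\,p}\exp\left(-|v_ja_j-\zeta_j|^2/v_j\right),$$

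extended by zero for $v_j\notin[1,2]$. Put $H=\prod_jh_j$ and

$$G(\zeta)=\int_{\mathcal A}\int\Phi(a,M_av-\tilde F\zeta)\,H(v,a,\zeta)\,dv\,da.$$

Fix four real coordinate directions in $\mathbb C^p$, with repetitions allowed. Let $e_{j,1},\dots,e_{j,4}$ be the corresponding unit vectors at frequency $j$, and let $\mathcal D_j$ be the derivative in these four directions. The next proof is an integration by parts of the kind used in Malliavin calculus [12].

**Lemma 4:** The function $G$ has bounded continuous derivatives up to order four. For every $r\in\mathbb R^N$,

$$\Big|\sum_jr_j\,E\,\mathcal D_jG(\zeta)\Big|\le Ck^C\Big(\sum_jr_j^2\Big)^{1/2}.$$

*Proof.* Fix $a\in\mathcal A$ and $\zeta$. By (8), a translation of $v$ turns the inner integral at $\zeta+\xi$ into

$$\int\Phi(a,M_av-\tilde F\zeta)\,H(v+\Xi\xi,a,\zeta+\xi)\,dv.\tag{12}$$

This identity also holds with the map $\Xi$ belonging to $(a,0)$, which is bounded on $\mathcal A$. Since $a$ and $v$ are bounded and $H$ has Gaussian decay in $\zeta$, the smoothness assertion follows, and differentiation under the integrals is justified. From now on we use the map belonging to $(a,\zeta)$.

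We first bound the derivatives at one frequency. Put $\Omega=p+1+|a_j|^2+|\zeta_j|^2$. Every derivative $\partial$ in $(v_j,\zeta_j)$ of order at most four satisfies $|\partial h_j|\le C(\Omega+1/\chi(v_j))^4h_j$.

Given $(a,\zeta)$, the $v_j$ are independent, with densities proportional to $\chi^{10}e^{\varphi}$, where $|\varphi'|\le\Omega$. Within distance $1/(4\Omega)$ of an endpoint, $e^\varphi$ is constant up to a bounded factor. Elsewhere $1/\chi\le C\Omega$. Thus the conditional mean of $\chi(v_j)^{-8}$ is at most $C\Omega^8$, and

$$E\big[(\partial h_j/h_j)^2\mid a,\zeta\big]\le Ck^8\Lambda_j.\tag{13}$$

Now differentiate (12) at $\xi=0$. Each derivative acts on either the first or the last argument of $H$. Hence

$$\sum_jr_jE\mathcal D_jG=\sum_{S\subset\{1,2,3,4\}}E[\Phi\,1_{\mathcal A}Z_S],\qquad Z_S=\sum_jr_j\sum_{\mathbf i\in\mathbb Z_N^S}b_{j,\mathbf i}\,\frac{\partial_{\mathbf i}(\phi_jH)}H.$$

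Here $\partial_{\mathbf i}=\prod_{l\in S}\partial/\partial v_{i_l}$ and $b_{j,\mathbf i}=\prod_{l\in S}(\Xi e_{j,l})_{i_l}$. The function $\phi_jh_j$ is the derivative of $h_j$ in the directions $e_{j,l}$, $l\notin S$. It suffices to show that $E[Z_S^21_{\mathcal A}]\le Ck^C\sum r_j^2$ for each $S$.

If $S$ is empty, then $Z_S=\sum r_j\phi_j$. The $\phi_j$ are independent. They have mean zero, because $h_j$ integrates to one for each $\zeta_j$. The bound follows from (13).

For nonempty $S$, condition on $(a,\zeta)$. Write $\phi_j=\bar\phi_j+\tilde\phi_j$, where $\bar\phi_j$ is the conditional mean. This splits $Z_S$ into two sums.

In the first sum, $\partial_{\mathbf i}H/H$ is a product of independent centered factors, one for each distinct index in $\mathbf i$. In the second sum, $\partial_{\mathbf i}(\tilde\phi_jH)/H$ is such a product over the indices in $\mathbf i$ together with $j$. The factors are centered because each derivative in $v$ integrates to zero and $\tilde\phi_j$ has mean zero.

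Products with different index sets are orthogonal, and at most $5^5$ pairs $(j,\mathbf i)$ have the same index set. With $\Lambda_{\mathbf i}=\prod_{l\in S}\Lambda_{i_l}$, (13) gives

$$E[Z_S^2\mid a,\zeta]\le Ck^C\Big\{\sum_{\mathbf i}\Lambda_{\mathbf i}\Big(\sum_jr_j\bar\phi_jb_{j,\mathbf i}\Big)^2+\sum_jr_j^2\Lambda_j^2\sum_{\mathbf i}\Lambda_{\mathbf i}b_{j,\mathbf i}^2\Big\}.$$

By (8), $\Xi$ is a contraction between two weighted Euclidean spaces, and so are its tensor powers. The tensors $\bigotimes_{l\in S}e_{j,l}$ are orthogonal for different $j$, with squared norms $W_j^{|S|}$. The expression in braces is therefore at most $\sum_jr_j^2(\bar\phi_j^2+\Lambda_j^2)W_j^4$. Take expectations on $\mathcal A$, and use (13), Lemma 3(i), and the Cauchy–Schwarz inequality. ∎

### 5.3. Comparison of the hypotheses

As usual in minimax testing [7], we compare the two mixtures. Let $g(\sigma,\sigma',\sigma^R)=EG(\zeta)$, where $\zeta$ has variances $\sigma$ in the $\mathbf S$ vectors, $\sigma'$ in the $\mathbf T$ vectors, and $\sigma^R$ in $\mathbf R$. By the heat equation,

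$$g_j:=\frac{\partial^2g}{\partial\sigma_j\,\partial\sigma_j^R}$$

is $1/16$ times a sum of $4k$ terms of the form $E\mathcal D_jG$. Lemma 4 therefore gives, at every value of the variances,

$$\Big|\sum_jr_jg_j\Big|\le Ck^C\|r\|.\tag{14}$$

Draw $\sigma$ and $\sigma'$ from the prior. Independently for each $j\in J$, let $\sigma_j^R$ copy $\sigma_j$ with probability $\theta$, and let it be a fresh draw otherwise. Put $\sigma_j^R=0$ outside $J$, and set $u(\theta)=Eg$. The value $\theta=1$ corresponds to $H_1$.

The derivative $u'(\theta)$ is the sum over $j\in J$ of the differences in $Eg$ between copying and not copying at $j$. For independent draws $Y,Y'$ from the law of $\sigma_j$, Hoeffding's covariance identity reads

$$Ef(Y,Y)-Ef(Y,Y')=\int_0^\tau\!\!\int_0^\tau f_{xy}(x,y)\,\varrho(x,y)\,dx\,dy,$$

where $\varrho(x,y)=\operatorname{Cov}(1_{Y>x},1_{Y>y})\in[0,1/4]$. It follows by writing $f(x,y)-f(x,0)-f(0,y)+f(0,0)$ as a double integral.

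Consider the event that $j$ is not copied and that $\sigma_j,\sigma_j^R$ are both positive. On this event, the pair has the constant subprobability density $(1-\theta)/(4\tau^2)$ on $(0,\tau]^2$. Put $r_j=4\tau^2\varrho(\sigma_j,\sigma_j^R)/(1-\theta)$ on the event, and $r_j=0$ otherwise. Then

$$u'(\theta)=E\sum_{j\in J}r_jg_j,\qquad Er_j^2\le\frac{\tau^4}{1-\theta}.$$

By (14), $|u'(\theta)|\le Ck^C\tau^2\sqrt{m/(1-\theta)}$. Integration gives $|u(1)-u(0)|\le Ck^C\tau^2\sqrt n$.

The same argument with $\sigma'$ in place of $\sigma$ joins $H_2$ to the same value $u(0)$. By (7) and Lemma 3(i), the probabilities of deciding $H_1$ under the two mixtures differ by at most

$$C_3k^{C_3}\tau^2\sqrt n+4Ne^{-N/2},$$

where $C_3$ is absolute.

Choose $\tau^2=c_\delta k^{-C_3}n^{-1/2}$ with $c_\delta$ small. Every classifier then has average error at least $(1/2+\delta)/2$ under the prior. The pairs that violate the conclusion of Lemma 2 have probability at most $C/m$, which tends to zero. Hence $P^*>\delta$ at the separation given by Lemma 2.

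Since $\log(1+cx)\ge c\log(1+x)$ for $c\le1$, this proves the lower bound in Theorem 2 with $b=C_3+2$. It also completes the proof of Theorem 1. ∎

## 6. SEVERAL TRAINING VECTORS

It remains to prove the upper bound in Theorem 2. We use two published facts.

- The function $\sqrt D$ is a metric on positive definite matrices [15].
- For two finite families of densities, some randomized test has a sum of worst-case errors equal to $\max\int\min(q_1,q_2)$. The maximum is over mixtures $q_1$ and $q_2$ of the respective families [10, Ch. 16].

The bound of information by entropy used below follows [18].

The set $\mathcal T_n(\kappa)$ has an $n^{-2}$-net in the Frobenius norm with at most $e^h$ points, where $h=Cn\log(n\kappa)\ge k$. By (3), moving $A$ and $B$ to the net changes the law of all the data by $o(1)$ in total variation. If $\mathrm{Ch}(A,B)\ge\Delta\ge1$, the triangle inequality shows that the new pair has $D\ge\Delta/4$. It is enough to treat these finitely many pairs.

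Let $\vartheta=(A,B)$ have an arbitrary prior on these pairs under $H_1$, and let $\vartheta'=(A',B')$ have another under $H_2$. Write $y$ for the training data and $x$ for the test vector. Factor the mixtures as $q_i(y,x)=q_i(y)m_i(x|y)$, and let $w_i(\cdot|y)$ be the posteriors. Put

$$\iota_1=\log\frac{p_A(x)}{m_1(x|y)},\qquad\iota_2=\log\frac{p_{B'}(x)}{m_2(x|y)}.$$

Under $H_1$, the vectors $\mathbf S_1,\dots,\mathbf S_k,\mathbf R$ are independent and identically distributed given $\vartheta$. Given the $\mathbf T$ vectors, their successive increments of mutual information with $\vartheta$ are nonincreasing and add up to at most $2h$. Hence $E\iota_1\le2h/k$. The negative part of $\iota_1$ has mean at most one, so

$$\Pr(\iota_1>t)\le(2h/k+1)/t.$$

The same bound holds for $\iota_2$ under $H_2$.

Consider the measure on $(\vartheta,\vartheta',y,x)$ with density

$$\min(q_1,q_2)(y,x)\;w_1(\vartheta|y)e^{\iota_1}\;w_2(\vartheta'|y)e^{\iota_2}.$$

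Its total mass is $\int\min(q_1,q_2)$. Its marginals on $(\vartheta,y,x)$ and $(\vartheta',y,x)$ are dominated by the joint laws under $H_1$ and $H_2$, respectively.

Where $\iota_1,\iota_2\le t$, the density is at most $e^t\sqrt{q_1(y)q_2(y)}\,w_1w_2\sqrt{p_A(x)p_{B'}(x)}$. This part therefore has mass at most

$$e^t\sum_{\vartheta,\vartheta'}e^{-D(A,B')}\Omega(\vartheta,\vartheta'),\qquad\Omega(\vartheta,\vartheta')=\int\sqrt{q_1(y)q_2(y)}\,w_1w_2\,dy.$$

We have $\sum\Omega\le1$. Since $w_i\le\sqrt{w_i}$, we also have $\Omega(\vartheta,\vartheta')\le e^{-kD(B,B')}$. By the triangle inequality, either $D(A,B')$ or $D(B,B')$ is at least $\Delta/16$. Consequently,

$$\int\min(q_1,q_2)\le\frac{2(2h/k+1)}t+e^{t-\Delta/16}+e^{t+4h-k\Delta/16}.$$

Take $t=12h/(k\delta)$, and then $\Delta=C_\delta h/k$ with $C_\delta$ large. The right side is at most $\delta$. The average error on the original class is then at most $\delta/2+o(1)$, which proves Theorem 2. ∎

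## 7. SUMMARY

We considered the classification of zero-mean stationary complex Gaussian data whose covariance eigenvalues lie in $[1,\kappa]$, $\kappa\ge2$, with no smoothness assumption. With one training vector per class, the critical Chernoff information has the exact order $n\log(1+\kappa^2/\sqrt n)$, and an unregularized covariance statistic attains it. In the circulant model, order $\sqrt n$ suffices for every $\kappa$, so the circulant approximation misses the cost of dynamic range.

These are worst-case statements, and the least favorable spectra depend on $n$. Two questions are left open. First, the bounds of Theorem 2 do not match for all combinations of growing $k$ and $\kappa$. Second, dynamic range may instead be defined by $1\le f\le\varrho$. For $k=1$ and large $\varrho$, Theorem 1 and Proposition 1 place the critical separation between the orders $n\log(1+\varrho^{4/3}/\sqrt n)$ and $n\log(1+\varrho^2/\sqrt n)$. We have not determined the exact power of $\varrho$.
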